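\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hw}{\hat w}

\title{\bf High Dimensional Portfolio Estimation\\with a Budget Constraint: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sparse long-only portfolio can be learned from far fewer observations than there are assets. The main theorem of Du, Guo and Wang (2022) gives the rate $\sqrt{s\log d/n}$ for the $l_1$-regularized sample average approximation (SAA) of expected utility maximization. We give a short, self-contained proof. It uses one exponential moment bound and two applications of convexity: the first bounds the unspent budget, and the second bounds the error once that budget is invested. The constants are explicit, the mean return drops out, and no lower bound on the regularization parameter is needed. We work under the tail and curvature conditions used in the original proof. The printed conditions are weaker. We show that they do not give the bound with an absolute constant, and we prove what they do give.
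\end{abstract}

\section{Introduction}

Investors often choose among thousands of assets with only a few hundred observations of their returns. One response is to maximize the sample average of a utility function, with an $l_1$ penalty and without short sales. For this method, \citet{DGW} state an estimation error of order $\sqrt{s\log d/n}$, where $n$ is the sample size, $d$ is the number of assets, and $s$ is the number held by the optimal portfolio. They designate this bound, their Coefficients Estimation Error theorem, as their main result.

Their proof has three probabilistic parts. A cone condition is derived from a sorted maximal inequality of \citet{Dedieu}. Empirical restricted strong convexity is derived from Theorem 9.34 of \citet{Wainwright}, which rests on contraction and peeling. Finally, the empirical gradient at the optimum is claimed to be small. The last step fails, because an increasing utility pushes the optimum against the budget constraint, where the population gradient is not zero.

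Other routes to such rates are known. For convex Lipschitz losses, \citet{vdG} combines contraction, a concentration inequality for suprema, and localization by convexity. \citet{CLL} also use convexity in place of peeling, for sub-Gaussian classes and for a penalty tuned through a sparsity equation. On the simplex, \citet{LRS} observe that the cone condition holds automatically, although their estimation bound assumes empirical curvature and involves the empirical gradient. For utility maximization, \citet{Rokhlin} bounds the loss of utility at the rate $n^{-1/2}$ without curvature. The usual deviation bound over an $l_1$ ball also has a cost here. For price relatives with level $\nu$ and spread $\sigma$ it scales with $\nu+\sigma$, whereas the bound of \citet{DGW} is proportional to $\sigma$, which is small for daily data. This leads to the following question:
\begin{center}
\emph{Can the budget constraint itself deliver the stated bound, with less machinery?}
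\end{center}

We show that it can. From the work above we take the automatic cone, localization by convexity, and the contraction principle of \citet{LT} in the exponential form used by \citet{Wainwright}. Our contribution is the treatment of the budget. Leaving money unspent has a \emph{linear} cost in expected utility, so a crude deviation bound controls it. Investing the remainder can only raise the sample utility, and it moves the estimator onto a simplex, where both the penalty and the level $\nu$ cancel. We need no peeling, concentration inequality for suprema, gradient bound, or empirical curvature, and no analysis of the penalty to obtain the cone. The whole proof is Section~\ref{supp:main}, and it includes a proof of the contraction step.

Taken word for word with an absolute constant, the printed theorem is false. It allows arbitrarily large penalties, displays only an upper tail condition, and imposes curvature at a single point. Theorem~\ref{thm:main} proves, and sharpens, the statement under the hypotheses that the original proof uses. For each of the three literal readings we give a counterexample and a valid bound.

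\section{Problem Characteristics}

Let $X\in(0,\infty)^d$ be an integrable vector of price relatives, and let $X_1,\dots,X_n$ be independent copies of it. We write $X_{ij}$ for the $j$th coordinate of $X_i$. For a utility function $u$ and $w\in\RR_+^d$, put
\[
F(w)=-\E\,u(w^\top X),\qquad h(w)=-\frac1n\sum_{i=1}^n u(w^\top X_i).
\]
Fix a budget $R>0$, let $K=\{w\in\RR_+^d:\|w\|_1\le R\}$, and for $\lambda\ge0$ let
\[
w^*\in\arg\min_{w\in K}F(w),\qquad \hw\in\arg\min_{w\in K}\ \{h(w)+\lambda\|w\|_1\}.
\]
Our bounds hold for every choice of $\hw$. We write $K_c=\{w\in\RR_+^d:\|w\|_1=c\}$ for the portfolios that spend exactly $c$. For $w\in K$, define
\[
\tau(w)=R-\|w\|_1,\qquad w^+=w+\tau(w)e_1\in K_R .
\]
Thus $\tau(w)$ is the unspent budget, and $w^+$ invests it in the first asset. When $u$ is nondecreasing, positivity of the price relatives gives
\begin{equation}\label{eq:topup}
h(w^+)\le h(w),\qquad F(w^+)\le F(w).
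\end{equation}
In particular, if $w^*$ is unique, then $w^*\in K_R$.

\section{Statistical Methodology}

\subsection{Sample Average Approximation}

\begin{assumption}\label{ass}
There are positive constants $L,\nu,\sigma,\kappa,\rho$ with the following properties.
\begin{enumerate}
\item[(a)] The function $u:\RR_+\to\RR$ is nondecreasing, concave, differentiable and $L$-Lipschitz.
\item[(b)] The minimizer $w^*$ is unique. Its support is $S$, and $s=|S|$.
\item[(c)] $\E\cosh(t(X_{1j}-\nu))\le e^{t^2\sigma^2/2}$ for all $t\in\RR$ and all $j$.
\item[(d)] With $g=\nabla F(w^*)=-\E[u'(w^{*\top}X)X]$, the inequality
\begin{equation}\label{eq:rsc}
F(w^*+v)-F(w^*)-g^\top v\ge\kappa\|v\|_2^2
\end{equation}
holds for $v=\rho e_1$ and for all $v\in K-w^*$ with $\|v\|_2\le\rho$.
\end{enumerate}
\end{assumption}

Parts (a) and (b) are as in \citet{DGW}, whose utility functions are increasing by definition. Part (c) holds if each $X_{1j}-\nu$ is sub-Gaussian with parameter $\sigma$ in the usual two-sided sense, which is how their proof uses the term. It also allows unequal means, since $|X_{1j}-\nu|\le\sigma$ suffices.

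Inequality \eqref{eq:rsc} is the population curvature bound in their proof of restricted strong convexity. They use it out to radius $2R$ on the cones
\[
\|v_{J^c}\|_1\le\gamma_1\|v_J\|_1+\gamma_2\|v_J\|_2,\qquad |J|\le s,
\]
where $\gamma_1>1$ and $\gamma_2>0$. Every vector in (d) lies in such a cone, by \eqref{eq:cone} below. Hence (d) with $\rho=2R$ asks for no more than they use. Their printed assumption concerns only the Hessian at $w^*$, and we treat that form in Section~\ref{sec:local}.

Throughout, $\delta\in(0,1)$ and
\[
\eps=L\sigma\sqrt{8\log(6d/\delta)/n}.
\]

\begin{theorem}[Estimation Error]\label{thm:main}
Let Assumption~\ref{ass} hold with $\rho=2R$. For every $n\ge1$ and $\lambda\ge0$, with probability at least $1-\delta$,
\[
\|\hw-w^*\|_2\le\frac{2(\lambda+3\sqrt s\,\eps)}{\kappa}.
\]
\end{theorem}

When $d/\delta\ge2$, we have $\log(6d/\delta)\le4\log(d/\delta)$. Substitution gives the bound in its original form.

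\begin{corollary}[Rate of Du, Guo and Wang]\label{cor}
In Theorem~\ref{thm:main}, suppose that $d/\delta\ge2$ and $\lambda\le A(\nu\vee1)L\sigma\sqrt{s\log(d/\delta)/n}$. With probability at least $1-\delta$,
\[
\|\hw-w^*\|_2\le(2A+34)\,\kappa^{-1}(\nu\vee1)L\sigma\sqrt{s\log(d/\delta)/n}.
\]
\end{corollary}

This covers their choice $\lambda\asymp(\nu\vee1)L\sigma\sqrt{\log(d/\delta)/n}$. It also covers all smaller penalties, including zero, and penalties larger by a factor $\sqrt s$. Some upper limit is necessary, since $\hw=0$ once $\lambda>L\max_j n^{-1}\sum_iX_{ij}$. Their argument arrives at $2\lambda\sqrt s/\kappa$ for all $\lambda$ above their threshold, and Theorem~\ref{thm:main} implies that bound too, up to an absolute constant.

\subsection{Curvature at a Single Point}\label{sec:local}

The next result allows any radius $\rho$, at the price of a sample size condition. A radius and a condition of this kind also appear in \citet{Dedieu}.

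\begin{theorem}[Local Curvature]\label{thm:local}
Let Assumption~\ref{ass} hold with some $\rho>0$. Then $\Gamma=F(w^*)-F(2w^*)$ is positive. If $R(2\lambda+3\eps)<\Gamma$ and $3\sqrt s\,\eps\le\kappa\rho$, then with probability at least $1-\delta$,
\[
\|\hw\|_1=R\qquad\text{and}\qquad\|\hw-w^*\|_2\le3\sqrt s\,\eps/\kappa .
\]
\end{theorem}

The printed curvature assumption of \citet{DGW} is that $F$ is twice differentiable at $w^*$ and
\begin{equation}\label{eq:hess}
v^\top\nabla^2F(w^*)\,v\ge\kappa_0\|v\|_2^2\quad\text{on the cones above}.
\end{equation}
By Taylor's theorem, this implies (d) with $\kappa=\kappa_0/4$ and some $\rho>0$. Under \eqref{eq:hess}, Theorem~\ref{thm:local} therefore gives their bound with an absolute constant as soon as $\lambda+3\sqrt s\,\eps\le c_0=\min\{\Gamma/(3R),\kappa\rho\}$. Otherwise, the error is trivially at most $2R\le(2R/c_0)(\lambda+3\sqrt s\,\eps)$. So their bound holds for \emph{every} $n$ under \eqref{eq:hess}, if the constant may depend on $u$, $R$ and the law of $X$. That dependence cannot be removed.

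\begin{proposition}[Necessity of a Radius]\label{prop:hess}
Fix an odd $n$. There are models satisfying (a)--(c) with $d=s=L=\nu=2$ and $R=\sigma=1$, and satisfying \eqref{eq:hess} with $\kappa_0$ arbitrarily large, in which $\|\hw-w^*\|_2\ge1/2$ for every sample and every $\lambda\ge0$.
\end{proposition}

\subsection{Sparsity-Induced Portfolios}

\citet{DGW} also state an equivalence between $l_1$ regularization and cardinality constraints. Let $\bar w\ne0$ minimize $F(w)+\lambda\|w\|_1$ over $\RR_+^d$, and put $c=\|\bar w\|_1$. Their claim is that $\bar w/c$ minimizes $F$ over $\{w\in K_1:\|w\|_0\le\|\bar w\|_0\}$. They assume that $u$ is strictly increasing and strictly concave, and that the payoff distributions of $\bar w/c$ and of the constrained minimizer cross at most once. Our estimation bounds do not use this claim, which needs the following correction.

\begin{proposition}[Normalized Solutions]\label{prop:equiv}
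The portfolio $\bar w/c$ maximizes $\E\,u(c\,w^\top X)$ over $K_1$. Hence the claim holds, with no crossing condition, if $c=1$, if $u(z)=\log z$, or if $u(z)=z^p$ with $0<p<1$. For $u(z)=\log(z+1/2)$ it can fail even under single crossing.
\end{proposition}

\section{Particular Cases}

\paragraph{Bounded returns.}
Suppose that $X_{1j}\le B$ for all $j$ and that $0<m\le-u''\le M$ on $[0,3RB]$. For the vectors in (d) with $\rho=2R$, the left side of \eqref{eq:rsc} is at least
\[
\frac m2\,\E(v^\top X)^2\ge\frac m{2M}\,v^\top\nabla^2F(w^*)\,v .
\]
So \eqref{eq:hess} gives Theorem~\ref{thm:main} with $\kappa=m\kappa_0/(2M)$. This covers the exponential utility and $\log(z+\eta)$ with $\eta>0$.

\paragraph{One-sided tails.}
The formula displayed by \citet{DGW} requires $\E e^{tY}\le e^{t^2\sigma^2/2}$ only for $t>0$, where $Y=X_{1j}-\nu$. Chernoff's bound and integration of the tail then give $\E Y_+^{2k}\le(2\sigma^2)^kk!$. Since $Y\ge-\nu$ and $(2k)!\ge2^k(k!)^2$,
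\[
\E\cosh(tY)\le\cosh(t\nu)\,\E\cosh(tY_+)\le e^{t^2(\nu^2+2\sigma^2)/2}.
\]
Both theorems therefore hold with $\sqrt{\nu^2+2\sigma^2}$ in place of $\sigma$. For $\sigma\ge1$ this is at most $\sqrt3(\nu\vee1)\sigma$, which is the stated order. No bound proportional to $\sigma$ can hold for all $\sigma$ under this reading, because returns bounded by $\nu$ satisfy it for every $\sigma>0$. Section~\ref{supp:equiv} contains an explicit instance.

\section{Conclusion}

The estimation bound for sparse SAA portfolios follows from the budget constraint, the monotonicity of the utility, and one deviation inequality on simplices. The penalty plays no part in producing the rate and enters only as a bias. The argument is limited to long-only portfolios, since it uses nonnegative weights both for the cone and for the cancellation of the level $\nu$.

\clearpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
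\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}

\section{Estimation Error}\label{supp:main}

Assumption~\ref{ass} is in force. Recall that $w^*\in K_R$, so $s\ge1$.

\subsection{Cone and Growth Conditions}

\begin{lemma}[Cone and Growth]\label{lem:growth}
Let $w\in K$ and $v=w-w^*$. Then $\|v\|_1\le2\sqrt s\,\|v\|_2$. If also $\|v\|_2\le\rho$, then
\[
F(w)-F(w^*)\ge\kappa\|v\|_2^2+\kappa\rho\,\tau(w).
\]
\end{lemma}

\begin{proof}
The entries of $v_{S^c}$ are nonnegative and $\one^\top v\le0$, so
\begin{equation}\label{eq:cone}
\|v_{S^c}\|_1\le-\one^\top v_S\le\|v_S\|_1 .
\end{equation}
Cauchy--Schwarz gives the first claim. By monotonicity of $u$ and \eqref{eq:rsc},
\[
0\ge F(w^*+\rho e_1)-F(w^*)\ge\rho g_1+\kappa\rho^2,
\]
so $g_1\le-\kappa\rho$. Since $w^+\in K$, first-order optimality of $w^*$ gives $g^\top(w^+-w^*)\ge0$. Hence $g^\top v\ge-g_1\tau(w)\ge\kappa\rho\,\tau(w)$. Adding this to \eqref{eq:rsc} gives the second claim.
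\end{proof}

\subsection{Uniform Deviation}

\begin{lemma}[Deviation on a Simplex]\label{lem:dev}
For fixed $b,c>0$, each of the following events has probability at least $1-\delta/3$:
\begin{align*}
\mathcal A_c:&\quad F(w)\le h(w)+c\eps\quad\text{for all }w\in K_c;\\
\mathcal B_c:&\quad h(w)\le F(w)+c\eps\quad\text{for all }w\in K_c;\\
\mathcal C_b:&\quad F(w)-F(w^*)\le h(w)-h(w^*)+b\eps\quad\text{for all }w\in K_R\text{ with }\|w-w^*\|_1\le b.
\end{align*}
\end{lemma}

\begin{proof}
Put $Y_i=X_i-\nu\one$. For $\mathcal A_c$ and $\mathcal B_c$, take $b=c$, $T=K_c$ and $f_i(v)=\pm[u(v^\top X_i)-u(c\nu)]$. Here $v^\top X_i=c\nu+v^\top Y_i$. For $\mathcal C_b$, take $T=\{v\in K_R-w^*:\|v\|_1\le b\}$ and $f_i(v)=u((w^*+v)^\top X_i)-u(w^{*\top}X_i)$. Here $v^\top X_i=v^\top Y_i$. In each case $T$ is a compact subset of the $l_1$ ball of radius $b$,
\begin{equation}\label{eq:lip}
|f_i(v)|\le L|v^\top Y_i|,\qquad|f_i(v)-f_i(v')|\le L|(v-v')^\top Y_i|,
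\end{equation}
and the event is $\{W\le nb\eps\}$, where $W=\sup_{v\in T}\sum_i[f_i(v)-\E f_i(v)]$.

Let $\xi_i$ be independent uniform signs, and let $f_i'$ be independent copies of $f_i$. For $t>0$,
\begin{align*}
\E e^{tW}&\le\E\exp\Big(t\sup_{v\in T}\sum_i\xi_i[f_i(v)-f_i'(v)]\Big)\le\E\exp\Big(2t\sup_{v\in T}\sum_i\xi_if_i(v)\Big)\\
&\le\E\exp\Big(2tL\sup_{v\in T}\sum_i\xi_i\,v^\top Y_i\Big)\le\E\exp\Big(2tLb\,\Big\|\sum_i\xi_iY_i\Big\|_\infty\Big)\le2d\,e^{2nt^2L^2b^2\sigma^2}.
\end{align*}
The first two inequalities use Jensen's inequality, symmetry and Cauchy--Schwarz. The fourth is H\"older's inequality. The fifth bounds a maximum of $2d$ exponentials by their sum and applies (c).

The third is contraction, which we verify by replacing one summand at a time. Condition on the data and on all signs except $\xi_i$. Let $a(v)$ be the sum of the other terms in the exponent, and put
\[
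p_\pm=\sup_{v\in T}\{a(v)\pm2tf_i(v)\},\qquad q_\pm=\sup_{v\in T}\{a(v)\pm2tL\,v^\top Y_i\}.
\]
The first part of \eqref{eq:lip} gives $\max(p_+,p_-)\le\max(q_+,q_-)$. The second gives
\[
p_++p_-=\sup_{v,v'\in T}\{a(v)+a(v')+2t|f_i(v)-f_i(v')|\}\le q_++q_- .
\]
The function $e^x+e^{y-x}$ increases in both $x$ and $y$ on the region $x\ge y/2$. Taking $x$ to be the maximum and $y$ the sum, we get $e^{p_+}+e^{p_-}\le e^{q_+}+e^{q_-}$, as required.

Finally, Markov's inequality with $t=\eps/(4L^2b\sigma^2)$ gives
\[
\PP(W>nb\eps)\le2d\,e^{-n\eps^2/(8L^2\sigma^2)}=\delta/3.\qedhere
\]
\end{proof}

\subsection{Proof for Estimation Error}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r=(\lambda+3\sqrt s\,\eps)/\kappa$. We work on the intersection of $\mathcal B_R$, $\mathcal C_{2\sqrt s\,r}$ and, if $r<R$, $\mathcal A_{R-r}$. It has probability at least $1-\delta$. Since $\rho=2R$, Lemma~\ref{lem:growth} applies to every $w\in K$. The penalized objective is convex and is no larger at $\hw$ than at $w^*$, so
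\begin{equation}\label{eq:basic}
h(w)\le h(w^*)+\lambda\tau(w)\qquad\text{for every $w$ on the segment }[w^*,\hw].
\end{equation}

\emph{Step 1: $\tau(\hw)\le r$.} Otherwise $r<R$, and the segment contains a point $w$ with $\tau(w)=r$. By Lemma~\ref{lem:growth}, \eqref{eq:basic}, $\mathcal A_{R-r}$ and $\mathcal B_R$,
\[
2\kappa Rr\le F(w)-F(w^*)\le\lambda r+2R\eps\le R(\lambda+2\eps)<\kappa Rr,
\]
a contradiction.

\emph{Step 2: $\|\hw^+-w^*\|_2\le r$.} By \eqref{eq:topup}, \eqref{eq:basic} and Step 1, $h(\hw^+)\le h(w^*)+\lambda r$. If the claim fails, the segment $[w^*,\hw^+]\subset K_R$ contains a point $w$ with $\|w-w^*\|_2=r$. Convexity gives $h(w)\le h(w^*)+\lambda r$. By Lemma~\ref{lem:growth} and $\mathcal C_{2\sqrt s\,r}$,
\[
\kappa r^2\le F(w)-F(w^*)\le\lambda r+2\sqrt s\,r\eps<\kappa r^2,
\]
again a contradiction.

Therefore $\|\hw-w^*\|_2\le\tau(\hw)+\|\hw^+-w^*\|_2\le2r$.
\end{proof}

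\section{Curvature at a Single Point}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
The proof of Lemma~\ref{lem:growth} shows that $g_1<0$. So $u'(w^{*\top}X)>0$ with positive probability, and on that event $u(2w^{*\top}X)>u(w^{*\top}X)$. Hence $\Gamma>0$.

Let $r=3\sqrt s\,\eps/\kappa\le\rho$, and work on $\mathcal A_R\cap\mathcal B_{2R}\cap\mathcal C_{2\sqrt s\,r}$. If $\|\hw\|_1<R$, then by convexity $\hw$ minimizes the penalized objective over all of $\RR_+^d$. Using $F(w^*)\le F(\hw^+)$, we get
\[
F(w^*)-R\eps\le h(\hw^+)\le h(\hw)\le h(2w^*)+2R\lambda\le F(2w^*)+2R\eps+2R\lambda .
\]
This contradicts $R(2\lambda+3\eps)<\Gamma$. Thus $\hw\in K_R$, and $h\le h(w^*)$ on $[w^*,\hw]$ by \eqref{eq:basic}. A point of this segment at distance $r$ from $w^*$ would give $\kappa r^2\le2\sqrt s\,r\eps<\kappa r^2$, as in Step 2. Hence $\|\hw-w^*\|_2\le r$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hess}]
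Let $X=(2+\xi,2-\xi)$ for a uniform sign $\xi$. For $0<\theta<1/n$, take
\[
u(z)=z-\theta^3\log\cosh\big((z-2)/\theta^2\big).
\]
Then $u$ is strictly concave, $|u'-1|\le\theta$, and $u''(2)=-1/\theta$. Jensen's inequality gives $\E\,u(w^\top X)\le u(2)$ on $K$, with equality only at $w^*=(1/2,1/2)$. Moreover,
\[
\nabla^2F(w^*)=\frac1\theta\begin{pmatrix}5&3\\3&5\end{pmatrix},
\]
so \eqref{eq:hess} holds with $\kappa_0=2/\theta$.

At any $w$, the derivative of $h$ in the direction $(1,-1)$ is within $2\theta$ of $-2\bar\xi$, where $\bar\xi$ is the sample mean of the signs. Since $n$ is odd, $|\bar\xi|\ge1/n>\theta$, so this derivative never vanishes. Moving in this direction leaves $\|w\|_1$ unchanged. Hence one coordinate of $\hw$ is zero, and $\|\hw-w^*\|_2\ge1/2$.
\end{proof}

\section{Normalized \boldmath$l_1$ Solutions}\label{supp:equiv}

\begin{proof}[Proof of Proposition~\ref{prop:equiv}]
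The penalty is constant on $K_c$, so $\bar w$ minimizes $F$ there. This is the first assertion. In the three listed cases, $u(cz)$ is an increasing affine function of $u(z)$. Then $\bar w/c$ minimizes $F$ over $K_1$, and it satisfies the cardinality constraint.

For the counterexample, let $u(z)=\log(z+1/2)$, $\lambda=1/2$ and $X=(1,V)$, with $V$ uniform on $\{1/2,2\}$. The function $F$ is strictly convex, and $\E[X/(1+V)]=(1/2,1/2)$. Consequently,
\[
-\nabla F(1/2,\,1)=(1/2,\,1/2),\qquad-\nabla F(1/4,\,3/4)=(2/3,\,2/3).
\]
So $\bar w=(1/2,1)$, the cardinality constraint is vacuous, and the unique minimizer of $F$ over $K_1$ is $(1/4,3/4)$. This differs from $\bar w/c=(1/3,2/3)$. The payoffs of these two portfolios are uniform on $\{5/8,7/4\}$ and $\{2/3,5/3\}$, respectively, so their survival functions cross exactly once.
\end{proof}

The same model, with $R=1$ and $\nu=2$, satisfies the one-sided tail condition for every $\sigma>0$. It satisfies (d) with $\rho=2R$ because its returns are bounded and $\nabla^2F(w^*)$ is positive definite. When $n=1$, the portfolio $\hw$ holds at most one asset, while $w^*=(1/4,3/4)$. The error is then at least $1/4$, however small $\sigma$ and $\lambda$ are.

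\end{document}
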